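# Pruning Inside the Power Filtration of a Network: Collapse Scales and Returning Homology

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning dominated vertices from a connected graph $G$ preserves the positive-dimensional persistence diagrams of its power filtration. We ask at which scales a pruning remains valid when it is performed on a higher power $G^r$. The answer is: at the multiples of $r$, and in general nowhere else.

We prove that the set of scales at which $G^r$ prunes to one vertex can be any cofinite set closed under multiples. At all other scales, prescribed homology can appear in every dimension $k\ge 3$, and this statement fails for $k=2$. In high dimensions, each gap between consecutive collapse scales can be filled by a single persistent feature.

Our construction also determines all possible sequences of cop numbers of the powers of a graph. This disproves a monotonicity conjecture of Kinnersley and Townsend.

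## 1 Introduction

Persistent homology describes a network through a nested sequence of simplicial complexes. A common choice is the *power filtration*, whose $r$-th complex consists of the vertex sets of diameter at most $r$. These complexes grow quickly, so one would like to discard vertices before building them.

Akcora, Gel, Kantarcioglu and Coskunuzer [3, Theorem 10] showed that their PrunIT reduction does this without loss. A dominated vertex of $G$ can be deleted once, and the deletion is valid at every scale. A sparse graph may have no dominated vertices, however, while its powers have many. This leads to our question.

*If we prune $G^r$, at which other scales is the result valid? In particular, if only one vertex is left, can the persistence computation stop at scale $r$?*

It is tempting to expect that all later scales are safe. For $s\ge r$, a ball of radius $s$ is the $(s-r)$-neighborhood of a ball of radius $r$, so a vertex dominated in $G^r$ is dominated in $G^s$. But this justifies only the first deletion, because deleted vertices still carry shortest paths. For sequences of deletions, the relevant order on scales turns out to be divisibility.

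**Our contributions are the following:**

- We characterize the sets of scales at which the powers of a graph prune to a vertex, and we produce homology at every remaining scale (Theorem 3).
- We show that three is the lowest dimension in which this is always possible (Theorem 5).
- We show that a feature born just after one collapse can survive until the next (Theorem 6).
- We characterize the sequences of cop numbers of graph powers (Theorem 8).

## 2 Related Work

There are two relevant lines of work. The first concerns reductions of filtrations. Strong collapses [4] simplify each complex of a filtration, while edge collapses [5] and homological trimming [11] certify a deletion by examining later filtration values. For graph powers, Adamaszek [1, Lemma 2.3] proved that if $G$ prunes to a vertex, then so does every $G^r$. He also found a graph whose clique complex is contractible while that of its square is not [1, Remark 3.3]. That graph cannot be pruned to a vertex, so it leaves our question open.

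The second line concerns pursuit games. A graph prunes to a vertex exactly when one cop can catch a robber on it [10, 12]. Elimination orders for faster players were studied in [6], and Mehrabian [9] showed that giving all players speed $r$ amounts to playing on $G^r$. Kinnersley and Townsend [7, Theorem 2.8] proved that the cop number satisfies $c(G^{mr})\le c(G^r)$. They conjectured that $c(G^r)$ is nonincreasing in $r$, and they realized every nonincreasing sequence that reaches $1$ [7, Conjecture 2.10, Theorem 2.12]. To our knowledge, no failure of monotonicity was known, even for one cop.

## 3 Power Filtration and Pruning

All graphs are finite and simple. We write $u\simeq v$ if $u$ and $v$ are equal or adjacent. Walks may stay in place, and a map is *nonexpansive* if it preserves $\simeq$. In the strong product $G\boxtimes G'$, the relation $\simeq$ holds coordinatewise, so distance is the maximum of the coordinate distances.

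The power $G^r$ joins distinct vertices at distance at most $r$, and $\widehat G^r$ is its clique complex. Homology is taken over a fixed field. We write $\widehat{PD}_k(G)$ for the $k$-th persistence diagram of $\widehat G^0\subset\widehat G^1\subset\cdots$. A point $(b,d)$ represents a feature alive at the scales $b\le t<d$.

A vertex $u$ is *dominated* by $v\ne u$ if their closed neighborhoods satisfy $N[u]\subset N[v]$. A *pruning* is a sequence of deletions, each of a vertex dominated in the current graph. It preserves the homotopy type of the clique complex [3, Lemma 5]. A graph is *dismantlable* if it can be pruned to one vertex. Strong products of dismantlable graphs are dismantlable [10].

The following is the argument of [1, Lemma 2.3] and [3, Theorem 10], applied to $G^r$.

**Lemma 1.** *Every pruning of $G^r$ is a pruning of $G^{mr}$, for all $m\ge1$.*

*Proof:* Let $v$ dominate $u$ in a graph $K$. Replacing $u$ by $v$ in walks shows that $v$ dominates $u$ in $K^m$ and that $(K-u)^m=K^m-u$. Apply this repeatedly, starting with $K=G^r$. $\square$

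## 4 Collapse Scales

**Definition 2.** The set of *collapse scales* of a connected graph $G$ is
$$R(G)=\{r\ge1 : G^r\text{ is dismantlable}\}.$$
A set of positive integers is *admissible* if it is cofinite and closed under taking multiples.

Large powers of $G$ are complete, so $R(G)$ is admissible by Lemma 1. There is no other restriction.

**Theorem 3.** *Let $R$ be admissible and let $\Gamma$ be any graph. There is a connected graph $G$ with $R(G)=R$ such that $H_k(\widehat\Gamma)$ embeds in $H_k(\widehat G^s)$ for every positive integer $s\notin R$ and every $k\ge3$.*

*Outline of the proof:* We start with a dismantlable cone over a graph that contains $\Gamma$ at scale $s$. We attach integer coordinates to its vertices. In the middle of the cone, we force certain pairs at distance $s$ to have coordinates $s+1$ apart. This stops cycles from sliding to the apex at scale $s$. If $r\nmid s$, then $\lceil s/r\rceil=\lceil (s+1)/r\rceil$, and pruning at scale $r$ removes the extra coordinates. The proof is in Appendix A.2.

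**Remark 4.** [Reusing a Pruning] Suppose $r\nmid s$. The multiples of $r$, together with all integers greater than $s$, form an admissible set that omits $s$. So $G^r$ can prune to one vertex while $H_3(\widehat G^s)\ne0$. Together with Lemma 1, this answers our question: the vertices surviving a pruning of $G^r$ are guaranteed to carry the homology of $\widehat G^s$ if and only if $r\mid s$.

Lower dimensions behave differently.

**Theorem 5.** *Let $r\in R(G)$. Then $\widehat G^s$ is simply connected for all $s\ge r$. If $s\ge2r$ and $r\mid 3s$, then also $H_2(\widehat G^s)=0$.*

*Outline of the proof:* The first statement is immediate from [1, Fact 2.1]. For the second, a triangle at scale $s$ gives a closed walk of length $3s$. When $r\mid3s$, the pruning contracts this walk without lengthening it. The proof is in Appendix A.3.

For example, $3\in R(G)$ forces $H_2(\widehat G^7)=0$, although it does not force $7\in R(G)$. Thus the bound $k\ge3$ in Theorem 3 is optimal.

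## 5 Features Between Two Collapses

Theorem 3 says nothing about the lifetime of the returning features. If they were always short, stopping at the first collapse would lose little. We show that they can be as long as the collapse scales permit.

**Theorem 6.** *Let $R$ be admissible. For every sufficiently large $k$, there is a connected graph $G$ with $R(G)=R$ such that*
$$(r+1,\,r')\in\widehat{PD}_k(G)$$
*whenever $r<r'$ are consecutive elements of $R$ with $r'>r+1$.*

*Outline of the proof:* We replace the forced coordinates of Theorem 3 by preferred values, and give each vertex a budget for deviating from them. The budget suffices to preserve shortest paths, but not to pass a high-dimensional torus through the middle of the cone. A cup product detects the obstruction. The proof is in Appendix A.4.

**Remark 7.** [Cost of Stopping Early] If $r\in R(G)$, no positive-dimensional feature is alive at a multiple of $r$. Each such feature therefore has persistence at most $r-1$. Theorem 6 shows that this bound is attained by features born after scale $r$, and in arbitrarily many successive gaps of one graph.

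## 6 Cop Numbers of Graph Powers

In the game of Cops and Robbers, the cops choose vertices and then the robber does. The sides then alternate, cops first, and each player may move along one edge or stay. The *cop number* $c(G)$ is the least number of cops that can force one of them onto the robber's vertex. Since $c(G^r)=1$ exactly when $r\in R(G)$, the next result extends our description of collapse scales.

**Theorem 8.** *Let $n_1,n_2,\dots$ be positive integers. There is a connected graph $G$ with $c(G^r)=n_r$ for all $r$ if and only if $n_r=1$ for all large $r$ and $n_s\le n_r$ whenever $r\mid s$.*

*Outline of the proof:* We apply the construction of Theorem 3 to regular graphs without short cycles. At speed $s$, a cop cannot track the robber exactly while crossing the middle of the cone, which gives the lower bound. For the upper bound, each cop captures a different image of the robber in a subgraph whose $r$-th power is dismantlable. The proof is in Appendix A.5.

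The sequence $2,1,2,1,1,\dots$ gives a graph with $c(G^2)=1$ and $c(G^3)=2$, disproving [7, Conjecture 2.10]. In fact, $c(G^3)$ can be arbitrarily large while $c(G^2)=1$.

## 7 Conclusion

A pruning inside the power filtration can always be reused at multiples of its scale, and at no other scale in general. Even a complete collapse can be followed by features that last until the next one.

Our graphs are large, and we make no claim about how often this occurs in real networks. Two questions remain open: whether two-dimensional homology can ever return after a collapse, and whether Theorem 6 holds in a dimension independent of $R$.

# Appendix

## A Proofs of the Theorems

### A.1 Tubes

All our examples come from one construction. Fix a graph $B$, possibly disconnected, and an integer $S\ge2$. Fix also finitely many *target* functions $g_i:U_i\to\{0,\dots,S\}$, where $i\in I$ and $U_i\subset V(B)$.

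The *cone* $X$ is the strong product of $B$ with the path of *heights* $0,\dots,4S-1$, together with an apex $o$ of height $4S$ joined to the top layer. Its distances are
$$d_X\big((b,h),(b',h')\big)=\min\big\{\max(d_B(b,b'),|h-h'|),\ 8S-h-h'\big\}.\tag{1}$$
The cone is dismantlable: if we delete vertices by increasing height, each is dominated by the vertex above it.

Define
$$\bar g_i(b,h)=\min\{g_i(b),\,h,\,4S-h\}\quad(b\in U_i),\qquad \bar g_i(o)=0.$$
At the *middle heights* $S\le h\le3S$, we have $\bar g_i(b,h)=g_i(b)$.

Let $Q=\{0,\dots,S\}^I$ be the strong product of paths. A *tube* is an induced subgraph $G$ of $X\boxtimes Q$ with the following properties.

- **(T1)** It contains $(x,a)$ whenever $a_i=\bar g_i(x)$ for every $i$ such that $\bar g_i(x)$ is defined.
- **(T2)** It is closed under moving one coordinate $a_i$ one step toward $\bar g_i(x)$, and under changing $a_i$ freely when $\bar g_i(x)$ is undefined.
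- **(T3)** Its distances equal those of $X\boxtimes Q$. In particular, it is connected.

By induction, (T3) holds if, whenever $u,u'\in G$ have product distance $\ell\ge2$, some $u''\simeq u$ in $G$ has product distance at most $\ell-1$ from $u'$.

By (T1), the formula $\iota(b)=((b,0),0)$ defines a nonexpansive map $B\to G$. Let $\pi((b,h),a)=b$ be the projection. By (1) and (T3),
$$d_B(\pi u,\pi u')\le d_G(u,u')\quad\text{if } d_G(u,u')\le S\text{ and both heights are at most }3S.\tag{2}$$

**Lemma 9.** *Let $G$ be a tube. Suppose that, for all $i$ and all $b,b'\in U_i$ in the same component of $B$,*
$$|g_i(b)-g_i(b')|\le r\lceil d_B(b,b')/r\rceil.\tag{3}$$
*Then $G^r$ is dismantlable.*

*Proof:* The values of $\bar g_i$ at $(b,h)$ and $(b',h')$ differ by at most $\max(|g_i(b)-g_i(b')|,|h-h'|)$, and also by at most $8S-h-h'$. Moreover $\bar g_i(x)\le d_X(x,o)$. By (1), $\bar g_i$ is therefore $1$-Lipschitz for the metric $r\lceil d_X/r\rceil$. McShane's formula [8] extends it to $X$:
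$$f_i(x)=\min\Big\{S,\ \min_y\big(\bar g_i(y)+r\lceil d_X(x,y)/r\rceil\big)\Big\},$$
where $y$ ranges over the domain of $\bar g_i$. We have $|f_i(x)-f_i(x')|\le r$ whenever $d_X(x,x')\le r$.

We prune $G^r$ one coordinate at a time. For coordinate $i$, first delete the remaining vertices $(x,a)$ with $a_i>f_i(x)$, in nonincreasing order of $a_i$.

Let $u=(x,a)$ be the next such vertex, and obtain $v$ from it by lowering $a_i$ by one. Then $v\in G$ by (T2), and $v$ has not been deleted. Suppose that $w=(x',a')$ is within distance $r$ of $u$ but not of $v$. By (T3),
$$a'_i=a_i+r>f_i(x)+r\ge f_i(x'),$$
so $w$ has already been deleted. Thus $v$ dominates $u$.

Symmetrically, delete the vertices with $a_i<f_i(x)$ in nondecreasing order of $a_i$. After all coordinates are treated, exactly the vertices $(x,f(x))$, $x\in X$, remain, by (T1). They induce a copy of $X^r$, which is dismantlable by Lemma 1. $\square$

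For $t\le S$, let $\Lambda_t\subset\widehat B^t$ consist of the projections of those simplices of $\widehat G^t$ whose vertices all have middle heights. This is a subcomplex by (2).

**Lemma 10.** *Let $t\le S$ and let $z$ be a cycle of $\widehat B^t$. If $\iota z$ bounds in $\widehat G^t$, then $z$ is homologous in $\widehat B^t$ to a cycle of $\Lambda_t$.*

*Proof:* Write $\iota z=\partial w$. Let $w_0$ be the part of $w$ on simplices having a vertex of height less than $S$. All heights in $w_0$ are less than $2S$. Hence the cycle
$$z'=\iota z-\partial w_0=\partial(w-w_0)$$
has all its heights in $[S,2S]$. By (2) we may project, and we get $z-\pi z'=\partial\pi w_0$. $\square$

### A.2 Proof of Theorem 3

Write $\Gamma^{(s)}$ for the graph obtained from $\Gamma$ by replacing each edge with a path of length $s$, called its *corridor*.

**The base.** Suppose we are given a graph $\Gamma_s$ for each $s$ in a finite nonempty set of scales. Color its edges properly, using a palette of at least three colors. The edges of a corridor inherit its color. A *type* is either a set of two colors or the entire palette.

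The vertices of $B_s$ are the pairs $(y,D)$, where $y\in V(\Gamma_s^{(s)})$ and $D$ is a type. We set $(y,D)\simeq(y',D')$ if $y=y'$, or if $yy'$ is an edge whose color lies in both or neither of $D,D'$. We identify each $p\in V(\Gamma_s)$ with the vertex over $p$ whose type is the entire palette, and call it a *pin*. Three properties follow.

- **(B1)** Distinct pins of $B_s$ are at distance at least $s$, with equality exactly when they are adjacent in $\Gamma_s$.
- **(B2)** If $(y,D)$ is within distance $s$ of a pin $p$, then $y=p$, or $y$ is interior to a corridor at $p$, or $yp$ is an edge of $\Gamma_s$ with color in $D$. Indeed, in the last case the walk must cross the corridor without pausing, and each step preserves membership of its color in the type.
- **(B3)** In a walk $b\simeq p\simeq b'$, the pin $p$ can be replaced by a non-pin. Choose over $p$ a two-color type containing the colors of the at most two corridor edges used.

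**The pinned tube.** Let $B$ be the disjoint union of the $B_s$, and let $S$ exceed the largest scale by one. For each pin $p\in B_s$, define a target on the set of all pins by
$$g_p(p)=s+1,\qquad g_p(q)=0\quad(q\ne p).$$
Let $G$ consist of the vertices $(x,a)$ subject to one rule: if $x$ lies over a pin, then $a=\bar g(x)$.

Properties (T1) and (T2) are immediate. For (T3), let $(x,a),(x',a')\in G$ have product distance $\ell\ge2$, and choose a walk $x=x_0,\dots,x_\ell=x'$ in $X$. By (B3), we may assume that $x_1$ does not lie over a pin. Move each coordinate of $a$ one step toward $a'$ to get $a''$. Then $(x_1,a'')$ is the required vertex.

If $r\nmid s$, then $r\lceil s/r\rceil\ge s+1$. By (B1), condition (3) then holds on $B_s$.

*Proof of Theorem 3:* If $R$ contains every positive integer, take one vertex. Otherwise, add a disjoint copy of $K_{2,2,2,2}$ to $\Gamma$, so that $H_3(\widehat\Gamma)\ne0$. Form the pinned tube with $\Gamma_s=\Gamma$ for each $s\notin R$. No $r\in R$ divides any of these scales, so $R\subset R(G)$ by Lemma 9.

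Fix $s\notin R$ and $k\ge3$. By (B1), the pins of $B_s$ span a copy of $\widehat\Gamma$ in $\widehat B^s$. Let $\rho$ be the linear map on chains that keeps the simplices of this copy and sends all others to zero.

By (B2), a non-pin is within distance $s$ of at most three pins of $B_s$. A simplex containing four of these pins therefore consists entirely of them. It follows that $\rho\partial=\partial\rho$ on $(k+1)$-chains.

A simplex of $\Lambda_s$ contains at most one pin of $B_s$. Indeed, at middle heights, vertices over distinct pins $p,q$ have $p$-coordinates $s+1$ and $0$. So $\rho$ vanishes on the $k$-chains of $\Lambda_s$.

Now let $z$ be a $k$-cycle of $\widehat\Gamma$ such that $\iota z$ bounds in $\widehat G^s$. Lemma 10 gives $z-z'=\partial w$ with $z'$ in $\Lambda_s$. Applying $\rho$ yields $z=\partial\rho w$. Hence $H_k(\widehat\Gamma)\to H_k(\widehat G^s)$ is injective. In particular, $H_3(\widehat G^s)\ne0$ and $s\notin R(G)$. $\square$

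### A.3 Proof of Theorem 5

The map $\pi_1(\widehat G^1)\to\pi_1(\widehat G^s)$ is surjective [1, Fact 2.1]. For $s\ge r$, it factors through the fundamental group of the contractible complex $\widehat G^r$. This proves the first statement.

Assume $s\ge2r$ and $r\mid3s$. We regard walks as $1$-chains, and simplices with repeated vertices as zero. A walk $\gamma$ of length $s$ from $x$ to $y$ spans a simplex of $\widehat G^s$. Choose in this simplex a $2$-chain $F(\gamma)$ with boundary $\gamma-[x,y]$.

Let $L$ be a closed walk of length $3s$. Its *corners* $x,y,w$, at positions $0,s,2s$, divide it into sides $\gamma_1,\gamma_2,\gamma_3$. The chain
$$\Phi(L)=[x,y,w]+F(\gamma_1)+F(\gamma_2)+F(\gamma_3)$$
has boundary $L$. Its class in $H_2(\widehat G^s,\widehat G^r)$ does not depend on the choices of $F$, since simplices are acyclic. We claim that this class is zero.

Call the vertices of $L$ at positions divisible by $r$ its *anchors*. Follow a pruning of $G^r$ to one vertex. When $u$ is deleted, dominated by $v$, replace the anchors equal to $u$ by $v$, one at a time. The two neighboring anchors $p,q$ are in the current graph and within distance $r$ of $u$, hence of $v$. So the arc of length $2r$ through $p,u,q$ can be replaced by an arc of the same length through $p,v,q$. Let $L'$ be the new walk.

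Each of the four half-arcs spans a simplex of $\widehat G^r$, as do $\{p,u,v\}$ and $\{u,v,q\}$. Hence $L-L'=\partial E$ for a $2$-chain $E$ of $\widehat G^r$ on the vertices of the two arcs.

Since $s\ge2r$, the old arc has at most one corner in its interior. If there is one, call it $x$. Otherwise the arc lies in one side, and we let $x$ be an endpoint of that side. Use the same $F$ on unchanged sides.

Every vertex of the cycle $\Phi(L)-\Phi(L')-E$ is within distance $s$ of $x$. This is clear for the old sides at $x$. For the new arc, either it lies in a new side ending at $x$, or it lies together with $x$ on a closed walk of length $4r\le2s$. The cycle therefore lies in a simplicial cone with apex $x$, and it bounds in $\widehat G^s$. So the relative class is unchanged.

At the end, all anchors coincide. The walk then has diameter at most $r$, and $\Phi(L)$ lies in $\widehat G^r$. This proves the claim.

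Finally, choose a walk of length $s$ and a chain $F$ for every edge of $\widehat G^s$, reversing the walk and the sign for the opposite orientation. In a $2$-cycle $z$, replace each triangle by its chain $\Phi(L)$. The $F$-terms cancel, so the result is again $z$. Thus $z$ vanishes in $H_2(\widehat G^s,\widehat G^r)$. Since $H_2(\widehat G^r)=0$, it vanishes in $H_2(\widehat G^s)$. $\square$

### A.4 Proof of Theorem 6

We first fill one interval.

**Proposition 11.** *Let $2\le s<S\le2s$. Put $M=2(S+1)4^S$ and $K=2s(2M+1)$, and let $k\ge K2^K$. There is a connected graph $G$ such that*

1. *$G^r$ is dismantlable whenever $r$ has no multiple in $[s,S)$;*
2. *the map $H_k(\widehat G^s)\to H_k(\widehat G^{S-1})$ is nonzero.*

*Proof:* Let $\Gamma$ be the strong product of $k$ cycles of length $20$, and let $B=\Gamma^{(s)}$. For an edge $e$ of $\Gamma$, let $Z_e$ be the set of interior vertices of its corridor. For each pair $i=(e,b)$ with $b\notin Z_e$, define a target on $B-Z_e$ by
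$$g_i(b')=\min\{S,\ d_{B-Z_e}(b,b')\}.$$

For $u=(x,a)\in X\boxtimes Q$, put
$$w_i(u)=\begin{cases}4^{a_i}&\text{if }a_i>\bar g_i(x),\\ 4^{S-a_i}&\text{if }a_i<\bar g_i(x),\\ 0&\text{if }a_i=\bar g_i(x)\text{ or }\bar g_i(x)\text{ is undefined.}\end{cases}$$
Let $W_e(u)=\max_b w_{(e,b)}(u)$. Let $G$ be induced by the vertices with $\sum_eW_e(u)\le M$.

**Step 1: $G$ is a tube.** Properties (T1) and (T2) follow from the definition of $w_i$. For (T3), let $u=(x,a)$ and $u'=(x',a')$ in $G$ have product distance $\ell\ge2$. Choose a walk $x=x_0,\dots,x_\ell=x'$. Each interval
$$J_i=\{j\in\{0,\dots,S\}: |j-a_i|\le1,\ |j-a'_i|\le\ell-1\}$$
is nonempty. Let $a''_i$ be its element nearest to $\bar g_i(x_1)$, or any element if this value is undefined. We show that $u''=(x_1,a'')$ lies in $G$.

Call $e$ *exceptional* if one of $x_0,\dots,x_{\min(\ell,S)}$ lies over $Z_e$. There are at most $S+1$ exceptional edges.

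Let $i=(e,b)$ with $e$ not exceptional, and suppose $a''_i>\bar g_i(x_1)$. Then $a''_i=\min J_i>0$, so
$$a_i=a''_i+1\qquad\text{or}\qquad a'_i=a''_i+\ell-1.$$
In the second case $\ell\le S$, so the whole walk avoids $Z_e$. The function $\bar g_i$ changes by at most one per step away from $Z_e$. Hence $a_i>\bar g_i(x)$ in the first case, and $a'_i>\bar g_i(x')$ in the second. Either way,
$$4w_i(u'')\le\max\{w_i(u),w_i(u')\}.$$
The case $a''_i<\bar g_i(x_1)$ is symmetric. Consequently,
$$\sum_eW_e(u'')\le\frac{M+M}{4}+(S+1)4^S=M.$$

**Step 2: Dismantlability.** Suppose $r$ has no multiple in $[s,S)$, and let $b',b''\notin Z_e$. If $d_B(b',b'')<s$, a shortest path between them avoids $Z_e$, so (3) holds. Otherwise $r\lceil d_B(b',b'')/r\rceil\ge S$, and (3) holds again. Lemma 9 gives statement 1.

**Step 3: Simplices of $\Lambda_t$ give small vertex covers.** Put $t=S-1$. For each $b\in V(B)$, fix an edge $e(b)$ whose corridor contains $b$, and an endpoint $p(b)$ of it nearest to $b$. Call $d_B(b,p(b))$ the *depth* of $b$. There are at most $s$ possible depths. We claim that, for $\sigma\in\Lambda_t$, the edge set $E(\sigma)=\{e(b):b\in\sigma\}$ has a vertex cover of size at most $K$.

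Let $b_1,\dots,b_m\in\sigma$ have the same depth $\delta$ and pairwise disjoint edges $e(b_j)$. Let $u_1,\dots,u_m$ be their lifts in a simplex of $\widehat G^t$ at middle heights.

Fix $j\ne l$. A path from $b_j$ to $b_l$ leaves the corridor of $e(b_j)$, crosses at least one whole corridor, and enters that of $e(b_l)$. If it leaves or enters through an endpoint other than $p(b_j)$ or $p(b_l)$, its length is at least $(s-\delta)+s+\delta=2s$. But $d_B(b_j,b_l)\le t<2s$. Therefore $e=p(b_j)p(b_l)$ is an edge of $\Gamma$, and every path of length less than $2s$ from $b_j$ to $b_l$ crosses $Z_e$.

Neither $b_j$ nor $b_l$ lies in $Z_e$, so the target $g_{(e,b_j)}$ takes the values $0$ and $S$ at these vertices. The corresponding coordinates of $u_j$ and $u_l$ differ by at most $S-1$. Hence $W_e(u_j)+W_e(u_l)\ge1$.

Different pairs $\{j,l\}$ give different edges $e$. Thus $\binom m2\le mM$, and $m\le2M+1$. Every matching in $E(\sigma)$ therefore has at most $s(2M+1)$ edges. The endpoints of a maximal matching form the required cover.

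**Step 4: A torus that cannot be moved into $\Lambda_t$.** The $j$-th coordinate of $\Gamma$ extends to a nonexpansive map from $B$ to the cycle of length $20s$. Send each edge of $\widehat B^t$ to the shorter arc between the images of its endpoints, and count signed crossings of a fixed edge of the cycle. Since $3t<20s$, this defines a class $\xi_j\in H^1(\widehat B^t)$. It vanishes on the subcomplex induced by any ball of radius $3s$, because such a ball maps into an arc of length $6s$.

The standard triangulation of the torus $(\mathbb R/20\mathbb Z)^k$ is a subcomplex of $\widehat\Gamma\subset\widehat B^s$. On it, the $\xi_j$ restrict to the standard generators. Its fundamental cycle $z$ therefore satisfies
$$\langle\xi_1\smile\cdots\smile\xi_k,\ z\rangle=\pm1.\tag{4}$$
We show that this product vanishes on $\Lambda_t$, using the classical Lusternik–Schnirelmann covering argument.

Label each nonempty $\sigma\in\Lambda_t$ by the size and the number of the minimum vertex covers of $E(\sigma)$. The size is at most $K$. Branching on the two endpoints of an uncovered edge shows that the number is at most $2^K$. So there are at most $K2^K\le k$ labels.

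If $\sigma\subset\sigma'$ have the same label, every minimum cover of $E(\sigma')$ is a minimum cover of $E(\sigma)$. By counting, the two families of minimum covers coincide.

In the barycentric subdivision of $\Lambda_t$, consider the subcomplex spanned by the barycenters with one label. The family of minimum covers is constant on each of its components. Fix a component and a vertex $p$ in one of these covers. For each $\sigma$ in the component, $p$ is an endpoint of an edge of $E(\sigma)$, so $\sigma$ lies within distance $s+t<3s$ of $p$. Hence every $\xi_j$ vanishes on the component.

Let $O_j$ be the union of the open stars of the barycenters with the $j$-th label. It deformation retracts onto the subcomplex that they span, so $\xi_j$ lifts to $H^1(\Lambda_t,O_j)$. The sets $O_j$ cover $\Lambda_t$, so the product of these lifts lies in $H^*(\Lambda_t,\Lambda_t)=0$.

By (4), $z$ is not homologous in $\widehat B^t$ to a cycle of $\Lambda_t$. By Lemma 10, the cycle $\iota z$ of $\widehat G^s$ does not bound in $\widehat G^t$. This is statement 2. $\square$

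*Proof of Theorem 6:* There are finitely many consecutive pairs $r<r'$ in $R$ with $r'>r+1$. Each satisfies $r'\le2r$, since $2r\in R$. For each pair, apply Proposition 11 with $s=r+1$, $S=r'$, and a common large $k$. Let $G$ be the strong product of these graphs and the graph constructed in Appendix A.2.

Powers commute with strong products, and no element of $R$ has a multiple in a gap of $R$. Hence $R\subset R(G)$.

Each factor is a nonexpansive retract of $G$, so its persistent homology is a direct summand of that of $G$. The last factor has nonzero $H_3$ at every scale outside $R$, so $R(G)=R$. The factor for $r<r'$ supplies a $k$-dimensional feature alive from $r+1$ through $r'-1$. As $\widehat G^r$ and $\widehat G^{r'}$ are contractible, its diagram point is exactly $(r+1,r')$. $\square$

### A.5 Proof of Theorem 8

The conditions are necessary, because large powers are complete and $c(G^{mr})\le c(G^r)$ [7, Theorem 2.8].

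Conversely, assume that they hold. If all $n_s=1$, take one vertex. Otherwise, for each $s$ with $n_s\ge2$, choose a $2n_s$-regular bipartite graph $\Gamma_s$ without $4$-cycles. For instance, take a prime $\ell\ge2n_s$ and two copies of $\{1,\dots,2n_s\}\times\mathbb F_\ell$, and join $(x,y)$ to $(m,b)$ when $y=mx+b$. By König's theorem, $\Gamma_s$ has a proper edge coloring with palette $\{1,\dots,2n_s\}$. Let $G$ be the pinned tube of Appendix A.2 for these graphs.

**Lower bound.** Fix $s$ with $n_s\ge2$, and let $n_s-1$ cops play on $G^s$. We adapt the girth argument of Aigner and Fromme [2].

Let $p$ be a pin of $B_s$. Any vertex $b\ne p$ of $B$ is within distance $s$ of at most two $\Gamma_s$-neighbors of $p$. This follows directly from (B2) if $b$ lies over $p$ or over the interior of a corridor. If $b$ lies over another vertex of $\Gamma_s$, it follows from (B2) and the absence of $3$-cycles and $4$-cycles.

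The robber stays on the vertices $\iota(p)$, with $p$ a pin of $B_s$. He maintains the following condition after each move of the cops: *no cop of height at most $2S$ projects to $p$.*

Since $p$ has $2n_s$ neighbors, he can choose a neighbor $q$ that is farther than $s$ from every cop projection other than $p$. He moves to $\iota(q)$, which is unoccupied. For his initial position, he applies this rule to any pin $p$ to which no cop projects.

Suppose a cop now moves to a vertex of height at most $2S$ that projects to $q$. Her previous height was at most $3S$. By (2) and the choice of $q$, she previously projected to $p$, so her previous height exceeded $2S$. Both of her positions thus have middle heights. Her $p$-coordinate has changed from $s+1$ to $0$, which is impossible at speed $s$. The condition is preserved, and $c(G^s)\ge n_s$.

**Upper bound.** Fix $r$. Obtain $B'$ from $B$ by deleting the pins of every $B_s$ with $r\mid s$. Let $G'$ be the subgraph of $G$ induced over the cone of $B'$. It is a tube by the same argument as for $G$, and its remaining pins satisfy (3). By Lemma 9, $(G')^r$ is dismantlable, so one cop wins on it.

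If $r\mid s$, then $n_s\le n_r$. On each such $B_s$, define
$$\varphi_j(y,D)=(y,\{2j-1,2j\})\qquad(1\le j\le n_s),$$
and put $\varphi_j=\varphi_1$ for $n_s<j\le n_r$. On the rest of $B$, let $\varphi_j$ be the identity. Keeping the apex, the heights and the $Q$-coordinates fixed, we obtain nonexpansive maps $\varphi_1,\dots,\varphi_{n_r}:G\to G'$.

These maps satisfy
$$N_G[u]\subset\bigcup_jN_G[\varphi_j(u)]\qquad\text{for all }u.\tag{5}$$
Only a step along a corridor of a modified $B_s$ needs checking. Its color belongs to one of the pairs $\{2j-1,2j\}$ and, since $n_s\ge2$, is absent from another. So one of these types agrees with the type of the destination on that color, which proves (5).

Cop $j$ plays a winning strategy on $(G')^r$ against the image of the robber under $\varphi_j$, and follows that image once she has caught it. Eventually, with the robber at some vertex $u$, each cop $j$ stands at $\varphi_j(u)$. His next move is a walk of length $r$. By (5), some cop can reach its second vertex in one step and then follow the rest of it. She captures him, so $c(G^r)\le n_r$. $\square$
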